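\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][]{\par\noindent{\sc Proof#1 }\ }{\hfill$\Box$\par\medskip}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\hgt}{\mathit{ht}}
\newcommand{\err}{\mathit{err}}
\newcommand{\leqp}{\mathit{le}}

\title{Tidy clauses: sound resolution without the occur-check\\
and a non-elementary speed-up}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The usual conditions for omitting the occur-check concern logic programs, and
ensure that no unification succeeds with a cyclic result. We show that the
omission can be sound even when cyclic terms are built and used. We extend
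Drabent's tidy clauses from definite programs to first-order clauses without
equality, and prove that every satisfiable set of tidy clauses has a model
over infinite terms. So for such sets resolution with factoring is sound and
complete without the occur-check. For given modes of predicates of positive
arity, no weaker clause-by-clause condition on the placement of variables has
this property. The omission can shorten proofs non-elementarily: there are
pairs of tidy clauses refuted in three steps without the occur-check, whose
shortest ordinary resolution refutations are not bounded by any elementary
function of their size. For tidy sets whose modes have $k$ blocks, replacing
infinite terms by finite ones requires, in the worst case, terms whose height
is a tower of exactly $k-1$ exponentials.
\end{abstract}

\section{Introduction}

Unification without the occur-check solves equations over infinite terms
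instead of finite ones. A prover that uses it may therefore refute a
satisfiable set of clauses, like $\{p(X,X),\ \neg p(Y,f(Y,Y))\}$. Much work
has been devoted to recognizing the cases in which this cannot happen
(Section~\ref{sec.related}). To our knowledge that work deals with logic
programs, and argues about single unification steps. The traditional
requirement, NSTO, is that no run of a nondeterministic unification algorithm
stops on the occur-check. Drabent \cite{Dra22} showed that one run which
avoids it is enough (WNSTO). He also introduced \emph{tidy} programs and
queries, a syntactic class that is safe under every selection rule. Under
either requirement, each unification has the same outcome with and without the
check.

For clauses that are not Horn this is a severe restriction. A complete
calculus has to unify literals that share variables, by factoring or by the
reduction step of model elimination. Such steps meet the occur-check in very
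simple examples. What one needs, however, is a correct conclusion, and this
does not require that each unification is correct.

We extend tidiness to arbitrary clauses without equality, and obtain the
following results.
\begin{itemize}
\item A satisfiable set of tidy clauses has a model over infinite terms
(Section~\ref{sec.condition}). Hence every finite clause derived from a finite
tidy set without the occur-check is a logical consequence of the set, although
the derivation may pass through cyclic terms. The idea is to read a mode as a
quantifier prefix, with $\forall$ for input and $\exists$ for output.
\item For fixed modes of predicates of positive arity, no further placement of
variables in a clause can be admitted (Section~\ref{sec.maximal}).
\item For tidy sets, omitting the occur-check gives a non-elementary speed-up
of resolution. Two clauses of twelve literals each suffice. If the modes
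consist of $k$ blocks of equal signs, then the height of the finite terms
needed in place of the infinite ones is, in the worst case, a tower of exactly
$k-1$ exponentials (Section~\ref{sec.speedup}).
\end{itemize}
Section~\ref{sec.prelim} fixes the notation. Section~\ref{sec.final} discusses
earlier work and the limits of the results. One longer proof is given in the
Appendix.

\section{Preliminaries}
\label{sec.prelim}

For standard notions of logic programming see \cite{Apt97}. We work in
first-order logic without equality. The alphabet contains infinitely many
constants and a binary function symbol $f$. A \emph{clause} is a finite
disjunction of literals. Terms and clauses are finite unless stated otherwise.
A term, or a tuple of terms, is \emph{linear} if it has no repeated variable.
The \emph{size} $|C|$ of a clause counts the occurrences of predicate symbols,
function symbols and variables, and $|S|=\sum_{C\in S}|C|$. The \emph{height}
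$\hgt(t)$ is $0$ for a constant or a variable, and otherwise exceeds by one the
greatest height of an argument of $t$. We write
\[
\langle u_0,\ldots,u_l\rangle \quad\mbox{for}\quad
f(\cdots f(f(u_0,u_1),u_2)\cdots,u_l),
\]
with $\langle u_0\rangle=u_0$. Let $\exp_0(x)=x$ and
$\exp_{j+1}(x)=2^{\exp_j(x)}$.

A \emph{tree} is a ground, possibly infinite term \cite{Cou83}. By $\omega$ we
denote the tree with $\omega=f(\omega,\omega)$. For trees $a,b$ we write
$a\approx_d b$ if either $d\le0$, or $a,b$ have the same root symbol and their
corresponding arguments are related by $\approx_{d-1}$. A \emph{valuation}
$\beta$ maps variables to trees, and $C\beta$ is then an \emph{i-instance} of
the clause $C$. An \emph{i-interpretation} assigns truth values to the atoms
whose arguments are trees. It is an \emph{i-model} of a set $S$ of clauses if
it satisfies all their i-instances. An i-model is a model in the usual sense.
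The example in the Introduction is satisfiable and has no i-model.

By \emph{ordinary resolution} we mean binary resolution together with
factoring. A factoring step unifies any number of literals of the same sign in
a clause. \emph{Resolution without the occur-check} has the same rules, but
uses most general unifiers over possibly infinite terms. They are computed, for
instance, by the algorithm of Colmerauer \cite{Col82}, called MMA$^-$ in
\cite{Dra22}. Derived clauses may then contain infinite (cyclic) terms. We need
two simple facts. First, an ordinary most general unifier is also most general
over infinite terms. So every ordinary derivation is a derivation without the
occur-check, and refutational completeness is retained. Second, each rule is an
instantiation followed by a propositional inference. So every clause derived
from $S$ without the occur-check holds in all i-models of $S$.

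Each predicate of arity $r$ is given a \emph{mode}, which is a word in
$\{+,-\}^r$. In contrast to the usual practice, the order of the positions
matters. (One is free to permute the arguments of a predicate beforehand.) A
\emph{block} of a mode is a maximal run of equal signs. A mode is
\emph{classical} if all its input positions ($+$) precede all its output
positions ($-$).

\section{Omitting the occur-check beyond Horn clauses}
\label{sec.tidy}

\subsection{Sufficient condition}
\label{sec.condition}

By the positions of a clause we mean the argument positions of all its
literals.

\begin{definition}\rm
A position is \textbf{defining} if it has sign $+$ and belongs to a positive
literal, or has sign $-$ and belongs to a negative literal. A
\textbf{schedule} of a clause is a linear ordering of its positions such that
\begin{itemize}
\item the positions of each literal come in their left-to-right order, and
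\item the term in each defining position is linear, and shares no variable with
the terms in earlier positions.
\end{itemize}
A clause is \textbf{tidy} if it has a schedule. A set of clauses is tidy if all
its members are.
\end{definition}

For given modes, tidiness is easy to test. Let $G_C$ be the directed graph on
the positions of $C$ with an edge from each position to its right neighbour in
the same literal, and from each defining position to every other position with
which it shares a variable.

\begin{lemma}
\label{lem.graph}
A clause $C$ is tidy iff {\rm(i)} the tuple of the terms in its defining
positions is linear, and {\rm(ii)} $G_C$ is acyclic.
\end{lemma}
\begin{proof}
The existence of a schedule implies (i), and every edge of $G_C$ goes forward
in a schedule. Conversely, under (i) any topological ordering of $G_C$ is a
schedule.
\end{proof}

For a definite clause $H\gets Q$ with classical modes this is the notion of
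\cite{Dra22}. Indeed, (i) says that $H$ is input linear, $Q$ is output linear,
and the inputs of $H$ share no variable with the outputs of $Q$. Under (i) no
cycle of $G_C$ meets $H$. So (ii) says that the relation ``an output of $A$
shares a variable with an input of $B$'' is acyclic on the atoms of $Q$. The
same applies to queries, viewed as negative clauses.

\begin{theorem}
\label{th.main}
Every satisfiable set of tidy clauses, finite or infinite, has an i-model.
\end{theorem}

We first construct an algebra that connects finite terms with trees. A sequence
$u_0,u_1,\ldots$ of finite ground terms \emph{converges} to a tree $b$ if, for
each $d$, we have $u_n\approx_d b$ for all sufficiently large $n$. Let $U$ be
the set of convergent sequences, where two sequences are identified if they are
equal from some point on. Function symbols act on $U$ coordinatewise. The map
$\lim$ from $U$ to trees is a homomorphism. Each set
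\[
U_b=\{x\in U\mid \lim x=b\}
\]
is nonempty, since we may take as $u_n$ the tree $b$ with its subtrees at depth
$n$ replaced by a constant. A partial map $\gamma$ from variables to $U$
\emph{lies over} a valuation $\beta$ if $X\gamma\in U_{X\beta}$ whenever
$X\gamma$ is defined. In that case $t\gamma\in U_{t\beta}$ for every term $t$
on whose variables $\gamma$ is defined. For linear terms there is a converse.

\begin{lemma}
\label{lem.lift}
If $t$ is linear and $x\in U_{t\beta}$, then $x=t\gamma$ for some
$\gamma\colon\Var(t)\to U$ lying over $\beta$.
\end{lemma}
\begin{proof}
By induction on $t$. The case of a variable is trivial. Let
$t=g(t_1,\ldots,t_l)$, where $l\ge0$. From some point on, all members of $x$
have root $g$, and their $i$-th arguments converge to $t_i\beta$. So
$x=g(x_1,\ldots,x_l)$ with $x_i\in U_{t_i\beta}$. The maps obtained for
$t_1,\ldots,t_l$ have disjoint domains, and we take their union.
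\end{proof}

\begin{proof}[ of Theorem \ref{th.main}]
Let $M$ be a Herbrand model of the given set $S$. Fix a non-principal
ultrafilter on the natural numbers. Define an interpretation $M^*$ on $U$ by
making $p(x_1,\ldots,x_r)$ true iff the set of those $n$ for which
$M\models p(x_1(n),\ldots,x_r(n))$ belongs to the ultrafilter. Then $M^*$ is a
model of $S$. For given a clause and values in $U$ of its variables, some
literal is true in $M$ at each coordinate. As there are finitely many literals,
one of them is true on a set from the ultrafilter.

For a predicate $p$, let $Q_i$ be $\forall$ if its $i$-th position has sign
$+$, and $\exists$ otherwise. Define an i-interpretation $N$ by
\begin{equation}
\label{eq.model}
N\models p(b_1,\ldots,b_r)\quad\mbox{iff}\quad
Q_1x_1{\in}U_{b_1}\ \cdots\ Q_rx_r{\in}U_{b_r}\colon\
M^*\models p(x_1,\ldots,x_r).
\end{equation}
Suppose that $C\beta$ is false in $N$, where $C\in S$. We process the positions
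of $C$ in the order of a schedule. We build a map $\gamma$ lying over $\beta$,
defined exactly on the variables of the processed positions, and keep the
following invariant. If a literal of $C$ has the atom $p(t_1,\ldots,t_r)$, and
exactly its first $j$ positions have been processed, then
\begin{equation}
\label{eq.inv}
Q_{j+1}x_{j+1}{\in}U_{t_{j+1}\beta}\ \cdots\ Q_rx_r{\in}U_{t_r\beta}\colon\
M^*\models p(t_1\gamma,\ldots,t_j\gamma,x_{j+1},\ldots,x_r)
\end{equation}
is false if the literal is positive, and true if it is negative. Initially this
holds by (\ref{eq.model}).

Let the next position be the $(j+1)$-th one of this literal. If it is defining,
then (\ref{eq.inv}) is a false universal statement or a true existential one.
So some $x\in U_{t_{j+1}\beta}$ can be substituted for $x_{j+1}$ without
changing the truth value. The term $t_{j+1}$ is linear, and $\gamma$ is not yet
defined on its variables. By Lemma~\ref{lem.lift} we can extend $\gamma$ so
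that $t_{j+1}\gamma=x$.

If the position is not defining, then (\ref{eq.inv}) is a false existential
statement or a true universal one. So every element of $U_{t_{j+1}\beta}$
preserves the truth value. We extend $\gamma$ to the new variables of $t_{j+1}$
in any way that lies over $\beta$. Then $t_{j+1}\gamma$ is such an element.

When all positions have been processed, every literal of $C$ is false in $M^*$
under $\gamma$. This is a contradiction, so $N$ is an i-model of $S$.
\end{proof}

\begin{corollary}
\label{cor.sound}
Let $S$ be a finite tidy set. Every finite instance of a clause derived from
$S$ without the occur-check is a logical consequence of $S$. In particular, $S$
has a refutation without the occur-check iff it is unsatisfiable.
\end{corollary}
\begin{proof}
Such an instance $C$ holds in all i-models of $S$. Replace its variables by
distinct new constants, and add the complements of the resulting literals to
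$S$ as unit clauses. Ground clauses are tidy. The enlarged set has no i-model,
so by Theorem~\ref{th.main} it is unsatisfiable. Hence $S\models C$.
\end{proof}

The clause $C$ need not be tidy, and neither need the intermediate clauses. The
argument applies to every calculus that is sound for i-models. This includes
model elimination and connection tableaux without the occur-check.

\subsection{Examples}

\begin{example}\rm
Under the mode $p(+,-)$ the clauses
\[
p(X,s(Y))\lor p(Y,X),\qquad\qquad \neg p(X,Y)\lor\neg p(Y,Z)
\]
are tidy. For the first one, schedule both inputs before both outputs. For the
second one, go from left to right. The two atoms of the first clause fail to
unify only because of the occur-check, so their unification is not WNSTO.
Without the check, the clause has the factor $p(s^\infty,s^\infty)$, where
$s^\infty=s(s(\cdots))$. The second clause has the factor $\neg p(X,X)$, and
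the empty clause follows. The refutation rests on an incorrect unification, but
its verdict is correct. The first clause gives each element a $p$-successor,
and the second one forbids paths of length two.
\end{example}

\begin{example}\rm
The clauses $q(X)\lor q(s(X))$ and $\neg q(X)\lor\neg q(s(X))$ are satisfied by
the even numbers. All atoms in their derivations are linear, so no binary
resolution step between finite clauses needs the occur-check. Still, factoring
without the check yields $q(s^\infty)$ and $\neg q(s^\infty)$. The first clause
is not tidy under $q(+)$, and the second one is not tidy under $q(-)$.
\end{example}

\begin{example}\rm
Under $\leqp(+,-)$ the axioms of a total preorder with a monotone operation are
tidy:
\[
\begin{array}{l}
\leqp(X,X),\qquad \leqp(X,Y)\lor\leqp(Y,X),\qquad
\leqp(X,Z)\lor\neg\leqp(X,Y)\lor\neg\leqp(Y,Z),\\[.5ex]
\leqp(g(X_1,X_2),g(Y_1,Y_2))\lor\neg\leqp(X_1,Y_1)\lor\neg\leqp(X_2,Y_2).
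\end{array}
\]
So is every inequality $\leqp(t,u)$ with $t$ linear, and every ground clause.
Consequences of such axioms may be derived without the occur-check.
\end{example}

\subsection{Further sufficient conditions}

Theorem~\ref{th.main} also says something about sets that are not tidy. Only
the variables that violate tidiness have to be checked.

\begin{corollary}
\label{cor.checked}
Let $S$ be a satisfiable set of clauses. For each $C\in S$ let $V_C$ be a set
of variables such that $C$ is tidy when they are regarded as constants. Then
some i-interpretation satisfies $C\beta$ for all $C\in S$ and all valuations
$\beta$ that take finite values on $V_C$.
\end{corollary}
\begin{proof}
Replace the variables of $V_C$ by finite ground terms in all possible ways. The
resulting set is satisfiable and tidy, so Theorem~\ref{th.main} applies.
\end{proof}

Thus a connection tableau closed without the occur-check is a correct proof of
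unsatisfiability whenever the copies of the variables from the sets $V_C$ are
bound to finite terms.

Sometimes this can be guaranteed statically. Following the 3-modings of
\cite{Dra22}, label some positions of each predicate \emph{ground-in} and some
other ones \emph{ground-out}, independently of its mode. The \emph{settled}
variables of a clause form the least set that contains
\begin{itemize}
\item the variables in the ground-in positions of its positive literals, and
\item the variables in the ground-out positions of each negative literal whose
ground-in positions contain only settled variables.
\end{itemize}
Call a clause \textbf{weakly tidy} if every variable in a labelled position is
settled, and the clause is tidy when its settled variables are regarded as
constants.

\begin{corollary}
Theorem~\ref{th.main} and Corollary~\ref{cor.sound} hold for weakly tidy
clauses.
\end{corollary}
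\begin{proof}
Let $N'$ be given by Corollary~\ref{cor.checked}, with $V_C$ the settled
variables of $C$. Define $N$ as follows. An atom with an infinite ground-in
argument is true. Any other atom with an infinite ground-out argument is false.
The remaining atoms have the same values as in $N'$.

Suppose that $C\beta$ is false in $N$. Then the ground-in arguments of its
positive literals are finite. Also, each negative literal with finite ground-in
arguments has finite ground-out arguments. By induction, $\beta$ is finite on
$V_C$. So all labelled arguments of $C\beta$ are finite, and $C\beta$ is false
in $N'$, a contradiction. The proof of Corollary~\ref{cor.sound} is unchanged.
\end{proof}

This class contains the well-3-moded programs and queries covered by the
syntactic conditions of \cite[Section 4.4 and Appendix C]{Dra22}. (For weakly
linear heads, give every position the sign $+$.)

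In SLD-resolution with tidy clauses, cyclic results do not arise at all. For
classical modes this follows from \cite[Section 3]{Dra22}. We obtain it for all
modes.

\begin{corollary}
Consider an SLD-derivation for a tidy definite program and a tidy query, under
any selection rule. If a selected atom and a standardized apart clause head are
unifiable over infinite terms, then they are unifiable.
\end{corollary}
\begin{proof}
Let $C_0$ be the query, and $C_1,\ldots,C_l$ the clause variants used, the last
one in the attempted step. Let $H_i$ be the head of $C_i$. Let $B_i$ be the
body atom, in some $C_j$ with $j<i$, whose instance is selected at step $i$. By
assumption, the equations $B_i=H_i$ ($1\le i\le l$) have a common solution
$\beta$ in trees. It suffices to find a finite one.

For each $i$, give $B_i$ and $H_i$ a new predicate $q_i$ with the old mode.
Delete all other body atoms. The resulting Horn clauses are tidy, and their
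i-instances under $\beta$ are contradictory. By Theorem~\ref{th.main} they are
unsatisfiable, so they have an SLD-refutation. Each $q_i$ occurs in one head
and one body atom, so this refutation solves all the equations.
\end{proof}

\subsection{The condition cannot be weakened}
\label{sec.maximal}

Two clauses have the \emph{same placement} of variables if one arises from the
other by replacing each argument by a term with the same variables, each
occurring the same number of times. Tidiness depends only on the modes and the
placement.

\begin{theorem}
Fix the modes. Let $C$ be a clause that is not tidy and has no predicate of
arity $0$. Then there are a clause $C'$ with the same placement as $C$, and a
finite set $T$ of tidy unit clauses, such that $T\cup\{C'\}$ is satisfiable but
has a refutation without the occur-check.
\end{theorem}
\begin{proof}
Take a separate constant $c_i$ for the $i$-th literal of $C$. Replace each
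argument of that literal by $\langle c_i,X_1,\ldots,X_l\rangle$, where
$X_1,\ldots,X_l$ lists its variable occurrences. This gives
$C'=L_1\lor\cdots\lor L_a$. The atoms of different $L_i$ have no common
instance.

To each variable occurrence $o$ in $C'$ we assign a term $u_o$. It is a new
variable $Z_o$, with the following exceptions, which depend on how
Lemma~\ref{lem.graph} fails.

1. If (i) fails, some variable has two occurrences $o,o'$ in defining
positions. Put $u_o=f(Y,Y)$ and $u_{o'}=f(Y',f(Y',Y'))$, with $Y,Y'$ new.

2. If (i) holds, take a simple cycle of $G_C$. Some of its edges do not go to a
right neighbour. By (i), each of these leads from a defining position to a
non-defining one. List them in cyclic order as $\rho_j\to\pi_{j+1}$, and let
$W_{j+1}$ be a variable shared by $\rho_j$ and $\pi_{j+1}$. Then $\pi_j$ lies
strictly to the left of $\rho_j$ in the same literal, and the $\rho_j$ are
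distinct. Let $o_j$ be an occurrence of $W_j$ in $\pi_j$, and $o'_j$ the
occurrence of $W_{j+1}$ in $\rho_j$. Put $u_{o'_j}=f(Z_{o_j},Z_{o_j})$.

Let $K_i$ be the complement of $L_i$, with each occurrence $o$ replaced by
$u_o$, and let $T=\{K_1,\ldots,K_a\}$. The defining positions of $K_i$ are the
non-defining ones of $L_i$. They contain distinct variables $Z_o$, and these
reappear only further to the right, in non-defining positions. So $K_i$ is
tidy.

Making every $L_i$ complementary to $K_i$ amounts to solving the equations
$X=u_o$, one for each occurrence $o$ of each variable $X$ of $C'$. The
valuation with constant value $\omega$ solves them. Hence resolving $C'$ with
the units in turn is a refutation without the occur-check. There is no finite
solution, since the equations imply $Y'=f(Y',Y')$ in case~1, and
$W_{j+1}=f(W_j,W_j)$ around the cycle in case~2.

Finally, make each finite ground instance of $L_i$ true unless its complement
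is an instance of $K_i$. This is consistent, as different $i$ concern different
atoms, and it satisfies $T$. A false ground instance of $C'$ would give a
finite solution of the equations. So $T\cup\{C'\}$ has a Herbrand model.
\end{proof}

\section{What the omission gains}
\label{sec.speedup}

\subsection{The bounds}

A tidy set refuted without the occur-check has an ordinary refutation. We now
ask how large it has to be.

\begin{theorem}
\label{th.speedup}
For every $k\ge2$ there is a tidy set $R_k$ of size $O(k^2)$, consisting of two
clauses with twelve literals each, over one predicate and one function symbol,
such that
\begin{itemize}
\item $R_k$ has a refutation without the occur-check in three steps, and
\item every ordinary resolution refutation of $R_k$ has at least
$\exp_{k-2}(3)-O(\log k)$ steps.
\end{itemize}
\end{theorem}

The modes used here have more and more blocks, and this is necessary. To be
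precise we use measures independent of the calculus. Let $S$ be a finite
unsatisfiable set of nonempty clauses. Below, ground instances are finite, and
\emph{contradictory} means propositionally unsatisfiable.
\begin{itemize}
\item $h(S)$ is the least number of ground instances of clauses of $S$ that
form a contradictory set.
\item $d(S)$ is the least $d$ such that the ground instances with all arguments
of height at most $d$ form a contradictory set.
\item $n(S)$ is the least value of $|C_1|+\cdots+|C_g|$ over all contradictory
sets $\{C_1\beta_1,\ldots,C_g\beta_g\}$ of i-instances of clauses of $S$.
\end{itemize}
So $n(S)$ measures proofs that may use infinite terms, while $h(S)$ and $d(S)$
measure proofs that may not.

\begin{theorem}
\label{th.bounds}
Let $k\ge1$.
\begin{enumerate}
\item If $S$ is tidy, each mode has at most $k$ blocks, and $n=n(S)$, then
\[
d(S)\le 2\bigl(\exp_{k-1}(8n^2)\bigr)^2
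\qquad\mbox{and}\qquad h(S)\le\exp_k(8n^2).
\]
\item For every $m\ge3$ there is an unsatisfiable tidy set $S_{k,m}$, with
modes of $k$ blocks, such that
\[
n(S_{k,m})\le|S_{k,m}|=O(k^2m)\qquad\mbox{and}\qquad
d(S_{k,m})>\exp_{k-1}(m).
\]
\end{enumerate}
\end{theorem}

Thus, for fixed $k$, the worst value of $d(S)$ over such sets with $n(S)\le n$
lies between $\exp_{k-1}(\Omega(n))$ and $\exp_{k-1}(n^{O(1)})$. It also
follows that each additional block admits new sets. For $k\ge2$ and large $m$,
the set $S_{k,m}$ is not tidy under any modes with fewer blocks, however the
arguments are permuted.

Part 1 is proved in the Appendix. The rest of this section proves part 2 and
Theorem~\ref{th.speedup}. We use two standard estimates.

\begin{lemma}
\label{lem.measures}
If $S$ has an ordinary refutation with $L$ steps, then $h(S)\le2^L$. Moreover,
$d(S)\le h(S)\cdot|S|$.
\end{lemma}
\begin{proof}
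Unfold the refutation into a tree and instantiate it to a ground one. It has at
most $2^L$ leaves, and they form a contradictory set.

Let now $\{C_1\theta,\ldots,C_h\theta\}$ be ground and contradictory, where the
$C_i$ are variable disjoint variants of clauses of $S$. Replace $\theta$ by a
most general unifier of all pairs of atoms identified by $\theta$, and replace
the remaining variables by a constant. The set stays contradictory. Unification
can be carried out by merging nodes of the given terms, which produces an
acyclic graph with no new nodes \cite{PW78}. So the heights are at most
$|C_1|+\cdots+|C_h|$.
\end{proof}

\subsection{A monotone colouring}

To bound $d(S)$ from below, we satisfy all instances of small height by an
interpretation that looks only at the heights of the arguments. It comes from
iterating the ``highest differing bit'' function, as in the stepping-up
construction of Ramsey theory \cite{EHR65} and in deterministic coin tossing
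\cite{CV86}. The property that matters here is that a signed version of this
function is monotone.

For natural numbers $x,y$, let $\lambda(x,y)$ be the least $l\ge0$ with
$\lfloor x/2^l\rfloor=\lfloor y/2^l\rfloor$. Put $\Delta(x,y)=\lambda(x,y)$ if
$x\le y$, and $\Delta(x,y)=-\lambda(x,y)$ otherwise.

\begin{lemma}
\label{lem.delta}
$\Delta(x,y)$ is nonincreasing in $x$ and nondecreasing in $y$. If $x\ne y$
then $\Delta(x,y)\ne\Delta(y,z)$ for every $z$.
\end{lemma}
\begin{proof}
The shortest dyadic interval containing $x$ and $y$ has length
$2^{\lambda(x,y)}$. So $\lambda(x,y)$ does not decrease when $y$ moves away
from $x$. This gives monotonicity in $y$, and $\Delta(x,y)=-\Delta(y,x)$ gives
it in $x$. Suppose that $\Delta(x,y)=\Delta(y,z)=l>0$, and consider the dyadic
interval of length $2^l$ containing $y$. The first value puts $y$ in its upper
half, and the second one in its lower half. This is impossible. The case of a
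negative value is symmetric.
\end{proof}

Call a function of $x_1,\ldots,x_r$ \emph{alternating} if it is nondecreasing
in $x_i$ when $r-i$ is even, and nonincreasing in $x_i$ when $r-i$ is odd. Call
a relation alternating if its characteristic function is. Write $[N]$ for
$\{0,\ldots,N-1\}$. Fix $m\ge3$ and let $N_j=4\exp_{j-1}(m)$.

\begin{lemma}
\label{lem.colour}
For each $j\ge1$ there is an alternating function $\chi_j\colon[N_j]^j\to[4m]$
such that
\[
\chi_j(x_1,\ldots,x_j)\ne\chi_j(x_2,\ldots,x_{j+1})
\]
whenever $x_i\ne x_{i+1}$ for $i=1,\ldots,j$.
\end{lemma}
\begin{proof}
Let $\chi_1(x)=x$. Given $\chi_j$, put $L=\exp_{j-1}(m)+2$. Then $N_{j+1}=2^L$,
and $2L<N_j$ as $m\ge3$. For $x,y\in[N_{j+1}]$ we have $|\Delta(x,y)|\le L$, so
$L+\Delta(x,y)\in[N_j]$. Define
\[
\chi_{j+1}(x_1,\ldots,x_{j+1})=
\chi_j\bigl(L+\Delta(x_1,x_2),\ \ldots,\ L+\Delta(x_j,x_{j+1})\bigr).
\]
Increasing $x_i$ can only increase the $(i-1)$-th argument of $\chi_j$ and
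decrease the $i$-th one. As $\chi_j$ is alternating, both changes move the
value weakly up if $j+1-i$ is even, and weakly down otherwise. So $\chi_{j+1}$
is alternating. If neighbours are distinct in $x_1,\ldots,x_{j+2}$, then by
Lemma~\ref{lem.delta} they are distinct in the sequence of the numbers
$\Delta(x_i,x_{i+1})$. The required inequality follows from that for $\chi_j$.
\end{proof}

\subsection{The clauses}

Give a predicate of arity $r$ the mode whose $i$-th sign is $-$ when $r-i$ is
even, and $+$ otherwise. It has $r$ blocks. A \emph{pattern} is a disjunction
of literals whose atoms have the form $p(\xi_{a+1},\ldots,\xi_{a+r})$, where
$\xi_1,\ldots,\xi_s$ are placeholders. We turn a pattern $P$ into a clause
$\widehat P$ in two steps.
\begin{enumerate}
\item Put a separate new variable in each defining position.
\item Let $Z$ be another variable and $t_0=Z$. For $l=1,\ldots,s$ let
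$t_l=\langle t_{l-1},Z,V_1,\ldots,V_u\rangle$, where $V_1,\ldots,V_u$ are the
variables that replaced $\xi_l$ in step 1. Put $t_l$ in place of the remaining
occurrences of $\xi_l$.
\end{enumerate}
The clause $\widehat P$ is tidy. To schedule it, list for $l=1,\ldots,s$ first
the defining positions that held $\xi_l$, and then the other positions that
held $\xi_l$.

Suppose that the predicates are interpreted by relations on $[N]$. The
\emph{induced} Herbrand interpretation makes $p(u_1,\ldots,u_r)$ true iff
$(\hgt(u_1),\ldots,\hgt(u_r))$ belongs to the relation for $p$.

\begin{lemma}
\label{lem.pattern}
Assume that the relations are alternating, and that $P$ is true for all values
$\xi_1<\cdots<\xi_s$ in $[N]$. Then every ground instance $\widehat P\theta$
with $\hgt(t_s\theta)<N$ is true in the induced interpretation.
\end{lemma}
\begin{proof}
The numbers $x_l=\hgt(t_l\theta)$ increase strictly and lie in $[N]$. So some
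literal of $P$ is true for $\xi_l=x_l$. Consider the corresponding literal of
$\widehat P\theta$. An argument that stands in place of $\xi_l$ has height
$x_l$ if its position is not defining, and a smaller height otherwise.
Decreasing an argument of sign $+$ keeps an alternating relation true, and
decreasing an argument of sign $-$ keeps it false. So the literal is still
true.
\end{proof}

\begin{proof}[ of Theorem \ref{th.bounds}, part 2]
Take predicates $p_0,\ldots,p_{4m}$ of arity $k$. For $0\le c<4m$ let $P_c$ be
the pattern
\[
\neg p_c(\xi_1,\ldots,\xi_k)\lor\neg p_c(\xi_2,\ldots,\xi_{k+1})\lor
p_{c+1}(\xi_1,\ldots,\xi_k)\lor p_{c+1}(\xi_2,\ldots,\xi_{k+1}).
\]
Let $S_{k,m}$ consist of the clauses $\widehat P_c$ and the units
$p_0(X_1,\ldots,X_k)$ and $\neg p_{4m}(X_1,\ldots,X_k)$. It is tidy. Each term
has size $O(k)$, so $|S_{k,m}|=O(k^2m)$.

Give every variable the value $\omega$. All terms then become $\omega$. With
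$A_c=p_c(\omega,\ldots,\omega)$, the clauses become $A_0$,
$\neg A_c\lor A_{c+1}$ and $\neg A_{4m}$. So $S_{k,m}$ has no i-model. By
Theorem~\ref{th.main} it is unsatisfiable, and $n(S_{k,m})\le|S_{k,m}|$.

Interpret $p_c$ on $[N_k]$ by the alternating relation
$\chi_k(x_1,\ldots,x_k)\ge c$. Of two distinct integers that are at least $c$,
one is at least $c+1$. So by Lemma~\ref{lem.colour} each $P_c$ is true on
increasing sequences. The term $t_{k+1}$ is an argument of the last literal of
$\widehat P_c$. By Lemma~\ref{lem.pattern}, the induced interpretation
satisfies all ground instances of $\widehat P_c$ with arguments of height below
$N_k$. It also satisfies all such instances of the two units. Hence
$d(S_{k,m})\ge N_k>\exp_{k-1}(m)$.
\end{proof}

\begin{proof}[ of Theorem \ref{th.speedup}]
Let $m=3$, let $p$ have arity $k+1$, and put $s=k+12$. Let
$R_k=\{\widehat{P^+},\widehat{P^-}\}$, where
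\[
P^+=\bigvee_{a=0}^{11}p(\xi_{a+1},\ldots,\xi_{a+k+1}),\qquad\qquad
P^-=\bigvee_{a=0}^{11}\neg p(\xi_{a+1},\ldots,\xi_{a+k+1}).
\]
This set is tidy and has size $O(k^2)$. Any atoms built from $p$, $f$ and
variables, with finite or infinite arguments, become equal when all variables
get the value $\omega$. So without the occur-check each clause factors to a
unit, and the two units resolve.

Interpret $p$ on $[N_k]$ by the relation
\[
\chi_k(x_2,\ldots,x_{k+1})-\chi_k(x_1,\ldots,x_k)>0.
\]
The left-hand side is an alternating function of $x_1,\ldots,x_{k+1}$, so the
relation is alternating. Let $x_1<\cdots<x_s$. The thirteen numbers
$\chi_k(x_{a+1},\ldots,x_{a+k})$, for $0\le a\le12$, lie in $[12]$, and
neighbours among them are distinct. They cannot increase throughout, and they
cannot decrease throughout. So both $P^+$ and $P^-$ are true.

Consider a ground instance, under $\theta$, of one of the two clauses, with
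arguments of height at most $d=\exp_{k-1}(3)$. In $\widehat{P^+}$ the term
$t_s$ is an argument. In $\widehat{P^-}$ the last two arguments of the last
literal are $t_{s-1}$ and a variable $V$, and $t_s=f(f(t_{s-1},Z),V)$. In both
cases $\hgt(t_s\theta)\le d+2<N_k$. By Lemma~\ref{lem.pattern} all these
instances are true in the induced interpretation. So $d(R_k)>\exp_{k-1}(3)$. By
Lemma~\ref{lem.measures}, an ordinary refutation with $L$ steps satisfies
$2^L|R_k|>\exp_{k-1}(3)$, and the bound follows.
\end{proof}

The proof shows that $h(R_k)>\exp_{k-1}(3)/|R_k|$. So closed clausal tableaux
and connection proofs for $R_k$ that use the occur-check have non-elementary
size too.

\section{Final remarks}
\label{sec.final}

\subsection{Related work}
\label{sec.related}

Conditions for omitting the occur-check in logic programs have been obtained by
program analysis \cite{Pla84,Son86}, from attribute grammars \cite{DFT91}, and
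from modes \cite{AP94,CP94,AL95}. Finite-tree analysis \cite{BGHZ04} determines
which variables stay finite in a language with rational trees. The closest work
is that of Drabent \cite{Dra22}. Tidy and weakly tidy definite programs, and
3-modings, are due to him. His proofs show that tidiness is preserved by
SLD-resolution. They yield NSTO or WNSTO for each unification, which we do not
claim. For general tidy clauses it is false, and we construct a model instead.
Apt and Pellegrini \cite{AP94} confine the occur-check to selected places in an
arbitrary program. Corollary~\ref{cor.checked} has a similar purpose.
Computation over infinite terms has been studied in its own right
\cite{Col82,Wei90}. When Prolog technology is used for full first-order logic,
the occur-check is normally put back \cite{Sti88}.

Several ingredients of our proofs come from other areas. A schedule is an
instance of the eigenvariable ordering in expansion proofs \cite{Mil87,HW13}.
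Linearity plays a similar role in the preservation of identities by complex
algebras \cite{Gau57}. Choosing a truth value according to the winner of a
game, and then combining the strategies to reach a contradiction, resembles the
method of Marks \cite{Mar16}. The proof in the Appendix is a cut-elimination
argument by backtracking, in the tradition of Coquand \cite{Coq95}. Tower
bounds for such interactions are known, see \cite{Asc17}. We additionally have
to control the approximation of infinite terms.

Non-elementary speed-ups due to the cut rule were found by Statman \cite{Sta79}
and Orevkov \cite{Ore79}. Aguilera and Baaz \cite{AB19} obtain one from
quantifier inferences that are unsound locally but correct globally. Their
calculi keep terms finite and impose an acyclicity condition on the whole
proof. Here cycles in the proof are unrestricted, and the condition is checked
once, on each input clause.

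\subsection{Comments}

Formula (\ref{eq.model}) explains the speed-up. An atom with infinite arguments
stands for a quantified statement, and resolving upon it acts like a cut on
that statement. Indeed, one clause of $R_k$ implies
$Q_1x_1\cdots Q_{k+1}x_{k+1}\,p(x_1,\ldots,x_{k+1})$, and the other one implies
its negation. Unification without the occur-check finds this cut by itself. The
sets $R_k$ are designed to show the worst case, and we make no claim about the
gain on practical problems.

There are three limitations. We assume that the modes are given, and do not
study how to find them. The axioms of equality are not tidy under any mode, so
Theorem~\ref{th.main} does not cover equational reasoning. Finally,
Theorem~\ref{th.bounds} determines the height of the tower for $d(S)$, while
for $h(S)$ it leaves a choice between $k-1$ and $k$.

\subsection{Conclusions}

The occur-check may be omitted for tidy and weakly tidy sets of first-order
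clauses without equality. Single unifications may then give wrong results, but
refutations and finite derived clauses remain correct. For fixed modes of
predicates of positive arity, tidiness is maximal among clause-by-clause
conditions on the placement of variables. The omission has usually been viewed
as a way to make each inference cheaper. For tidy sets it can also reduce the
number of inferences by a non-elementary amount.

\appendix
\section{Appendix. Proof of Theorem \ref{th.bounds}, part 1}

Fix a contradictory set $\{C_1\beta_1,\ldots,C_g\beta_g\}$ of i-instances with
$\sum_i|C_i|=n$. Let $\mathcal A$ be the set of its atoms, so
$|\mathcal A|\le n$. We describe a procedure that asks for truth values of
finite ground atoms until it finds a false instance of a clause. At first the
procedure may also ask about quantified statements. These are then removed, one
block at a time.

\paragraph{Approximations.}
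Let $D\ge1$ be an integer, to be chosen at the end. For a finite ground term
$t$ and a tree $b$, the \emph{error} $\err(t,b)$ is the least $e\ge0$ such that
$\hgt(t)\le D+e$ and $t\approx_{D-e}b$. The following properties are immediate,
for any function symbol $\varphi$ of arity $l\ge0$.
\begin{itemize}
\item[(E1)] For every $b$ there is a $t$ with $\err(t,b)=0$.
\item[(E2)] If $\err(t_i,b_i)\le e$ for all $i$, then
$\err(\varphi(t_1,\ldots,t_l),\varphi(b_1,\ldots,b_l))\le e+1$.
\item[(E3)] If $\err(t,\varphi(b_1,\ldots,b_l))\le e<D$, then
$t=\varphi(t_1,\ldots,t_l)$ with $\err(t_i,b_i)\le e+1$ for all $i$.
\end{itemize}

\paragraph{Statements and records.}
A \emph{statement} is a tuple $(A;t_1,\ldots,t_i)$, where
$A=p(b_1,\ldots,b_r)\in\mathcal A$, the terms $t_1,\ldots,t_i$ are finite and
ground, and $i$ is $0$ or the last position of a block of the mode of $p$. Its
\emph{error} is $\max_{l\le i}\err(t_l,b_l)$, where the empty maximum is $0$.
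Its \emph{rank} is the number of blocks after position $i$. A statement of rank
$0$ \emph{denotes} the atom $p(t_1,\ldots,t_r)$.

The \emph{children} of a statement of positive rank are its extensions by
arbitrary finite ground terms for the next block. Its \emph{default} value is
true if that block has sign $+$, and false otherwise. The opposite value is its
\emph{exceptional} value.

A \emph{record} is a finite partial map $v$ from statements to truth values
with the following property. A statement of positive rank in the domain of $v$
has its exceptional value iff $v$ gives that same truth value to one of its
children. Such a child is called a \emph{witness}. Let $e(v)$ be the greatest
error of a statement in the domain, with $e(\emptyset)=0$. A record
\emph{refutes} a ground instance of a clause of $S$ if each literal of the
instance is falsified by the value of some statement denoting its atom. It is
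\emph{$q$-final} if it refutes some instance, or $e(v)+q\ge D$.

\paragraph{Games.}
The game $\Gamma_j$ involves only statements of rank at most $j$. It starts
with the empty record. In each round Prover asks a statement. Adversary then
replaces the current record $v$ by a record that contains $v$ and is defined on
this statement. A \emph{$q$-strategy} is a strategy of Prover that asks
questions as long as the current record is not $q$-final, such that
\begin{itemize}
\item each question has error at most $e(v)+q$, where $v$ is the current
record, and
\item every play that follows the strategy and contains no $q$-final record has
fewer than $q$ rounds.
\end{itemize}

\begin{lemma}
\label{lem.top}
Prover has a $2n$-strategy in $\Gamma_k$.
\end{lemma}
\begin{proof}
A tidy clause has a schedule in which each block of each literal is contiguous.
To obtain it from any schedule, gather each defining block at the place of its
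first position, and each other block at the place of its last position. This
keeps the order within literals. It also keeps each defining position before
the other positions with which it shares variables.

We describe the play, assuming throughout that the current record $v$ is not
$2n$-final. So $e(v)+2n<D$. Prover first asks $(A;)$ for all $A\in\mathcal A$.
The answers falsify one of the fixed i-instances, say $C\beta$. She then goes
through the blocks of $C$ in the order of a schedule as above. She builds a map
$\gamma$ from the variables of the processed blocks to finite ground terms,
with $\err(X\gamma,X\beta)\le e(v)+n$. She keeps the following invariant. If a
literal has the atom $B=p(s_1,\ldots,s_r)$, and exactly its first $i$ positions
have been processed, then $v$ gives the statement
$(B\beta;s_1\gamma,\ldots,s_i\gamma)$ the value that falsifies the literal.

If the next block is defining, this value is exceptional. So $v$ contains a
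witness, whose error is at most $e(v)$. The terms of the block have height
below $n$, and together they are linear and contain only new variables. By
repeated use of (E3) they match the terms of the witness. This extends $\gamma$
by values of error at most $e(v)+n$. No question is needed.

If the next block is not defining, the value is the default one. Prover extends
$\gamma$ to the new variables by (E1), and asks the child determined by
$\gamma$. By (E2) its error is at most $e(v)+2n$. In any record containing $v$,
this child can only have the same value as its parent.

At the end the record refutes $C\gamma$. At most $n$ questions were asked in
each of the two phases.
\end{proof}

\begin{lemma}
\label{lem.step}
Let $j\ge1$. If Prover has a $q$-strategy in $\Gamma_j$, then she has a
$q'$-strategy in $\Gamma_{j-1}$ for $q'=2^{q+1}$. If $j=k$ and $q=2n$, this
also holds for $q'=6n^2$.
\end{lemma}
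\begin{proof}
In both cases $q'\ge q(q+1)$. Let $w$ denote the current record of the real
game $\Gamma_{j-1}$. Prover stops when $w$ is $q'$-final. Until then she
maintains a simulated play $\sigma_1,v_1,\ldots,\sigma_t,v_t$ of $\Gamma_j$
that follows the $q$-strategy. Here the $\sigma_i$ are questions, the $v_i$ are
records, and $v_0=\emptyset$. Each $v_i$ will consist of a part of $w$ together
with values for the statements of rank $j$ among $\sigma_1,\ldots,\sigma_i$. By
induction on $i$, this implies
\begin{equation}
\label{eq.error}
e(v_i)\le e(w)+iq.
\end{equation}

Initially $t=0$. As long as $v_t$ is not $q$-final we have $t<q$, and Prover
performs the following \emph{step}. Let $\sigma_{t+1}$ be the next question of
the $q$-strategy. If its rank is below $j$, she asks it in the real game, which
updates $w$. This is allowed, since by (\ref{eq.error}) its error is at most
$e(w)+q^2$.

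For $0\le i\le t+1$, let $u_i$ extend $w$ to the statements of rank $j$ among
$\sigma_1,\ldots,\sigma_i$. Each of them gets its exceptional value if $w$
contains a witness, and its default value otherwise. The $u_i$ are records, and
$u_0\subseteq u_1\subseteq\cdots$. Let $i\ge1$ be the least index such that
$i=t+1$ or $v_i\not\subseteq u_i$. The new simulated play is
\[
\sigma_1,v_1,\ \ldots,\ \sigma_{i-1},v_{i-1},\ \sigma_i,u_i .
\]
It is legal, as $v_{i-1}\subseteq u_{i-1}\subseteq u_i$ and $u_i$ is defined on
$\sigma_i$. It follows the strategy and has the required form.

Call the step a \emph{revision} if $i\le t$. In that case $u_i$ contains both
$v_{i-1}$ and $w$, so it can disagree with the old $v_i$ only at $\sigma_i$,
which must have rank $j$. An exceptional value of $\sigma_i$ in $v_i$ would
have a witness in $w$, and would be kept. So a revision changes $\sigma_i$ from
its default value to its exceptional value.

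Assign to the simulated play a word of $t$ bits. Its $i$-th bit is $1$ iff
$\sigma_i$ has rank $j$ and has its exceptional value in $v_i$. Each step
either appends a bit, or changes a $0$ to $1$ and deletes the later bits. So
the word increases lexicographically. There are $2^{q+1}-1$ words of length at
most $q$, hence fewer than $2^{q+1}$ steps.

If $j=k$, there are at most $n$ statements of rank $j$, as they have the form
$(A;)$. Witnesses are never removed from $w$, so each such statement is revised
at most once. Any run of steps without a revision has length at most $q$. For
$q=2n$ there are therefore at most $n+(n+1)2n<6n^2$ steps.

Each step uses at most one real round, so there are fewer than $q'$ rounds. It
remains to see that $w$ is $q'$-final once $v_t$ is $q$-final. If $v_t$ refutes
an instance then so does $w$, because all values of rank $0$ in $v_t$ come from
$w$. If $e(v_t)+q\ge D$, then $e(w)+q(q+1)\ge D$ by (\ref{eq.error}).
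\end{proof}

\begin{proof}[ of Theorem \ref{th.bounds}, part 1]
Put $q_{k-1}=6n^2$, and $q_{j-1}=2^{q_j+1}$ for $0<j<k$. Let $q=q_0$. Since
$q_{k-1}+2\le8n^2$ and $q_{j-1}+2\le2^{q_j+2}$, we have
$q+2\le\exp_{k-1}(8n^2)$. The number $q$ does not depend on $D$, so we may take
$D=q^2+q+1$. By Lemmas~\ref{lem.top} and~\ref{lem.step}, Prover has a
$q$-strategy in $\Gamma_0$.

Let $M$ be any Herbrand interpretation. Let Adversary add to the record only
the statement asked, with the value in $M$ of the atom it denotes. After
$t\le q$ rounds, $e(v)\le tq\le q^2$, so $e(v)+q<D$. Hence within $q$ rounds
the record refutes a ground instance. This instance is false in $M$, and its
arguments have height at most $D+q^2$.

Such a play is determined by the sequence of answers. So at most $2^q$ final
records arise as $M$ varies. Choose one refuted instance for each of them.
Every $M$ falsifies a chosen instance, so the chosen instances form a
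contradictory set. Thus $h(S)\le2^q\le\exp_k(8n^2)$, and
\[
d(S)\le2q^2+q+1\le2\bigl(\exp_{k-1}(8n^2)\bigr)^2 .
\]
\end{proof}

\end{document}
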